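\documentclass[journal,twoside,letterpaper]{ieeeconf}

\usepackage{amssymb}
\usepackage{bm}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Graph}{{\cal G}}
\newcommand{\F}{{\cal F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gs}{\gamma^{*}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multistability and Universality in the Phase-Cohesive Cells of Tree-Like Kuramoto-Sakaguchi Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We consider Kuramoto-Sakaguchi oscillators on undirected graphs, with uniform frustration $\varphi\in(0,\pi/2)$.
A trajectory whose phase differences along the edges stay below an angle $\gamma<\pi/2-\varphi$ converges to the only such synchronous state of its winding cell.
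We show that this picture collapses for every $\gamma>\pi/2-\varphi$, already on trees.
First, a path of $n\geq3$ oscillators with suitable weights and natural frequencies has $2^{n-3}$ exponentially stable $\gamma$-cohesive synchronous states, and no tree on $n$ vertices has more than $2^{n-2}$.
Second, every smooth flow on a closed manifold occurs, to any prescribed accuracy and up to a constant rescaling of time, on a locally attracting invariant manifold inside a single $\gamma$-cohesive winding cell.
This holds for an open set of natural frequencies on every connected weighted graph with a sufficiently large acyclic ball that contains a binary tree of full depth, in particular on almost all large trees and on large random regular graphs of fixed degree at least three.
These networks thus have phase-cohesive hyperbolic strange attractors for suitable frequencies, however small the frustration.
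\end{abstract}

\section{Introduction}
The Kuramoto-Sakaguchi model~\cite{Sak88} is the simplest network of phase oscillators without a gradient structure, and it is the first-order model of a power grid with resistive lines~\cite{Dor12,Del22}.
Much of its analysis on general graphs rests on \emph{phase cohesiveness}, the requirement that neighboring phases differ by at most an angle $\gamma$.
The guiding principle is that cohesive dynamics is simple, and that its multistability comes from the cycles of the graph.
Without frustration, each \emph{winding cell} indeed contains at most one synchronous state with $\gamma<\pi/2$~\cite{Jaf22}, and a tree has at most one exponentially stable synchronous state~\cite{Man17}.

How much of this principle survives a frustration $\varphi>0$?
Delabays, Jafarpour, and Bullo~\cite{Del22} raised this question and, in the range where the coupling is monotone, proved uniqueness on trees and, for weak dissipation, in each winding cell.
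Delabays and Bullo~\cite{Del23} traced uniqueness back to semicontraction, which they established for $\gamma<\arctan[\lambda_2/(d_{\max}\tan\varphi)]$, where $\lambda_2$ is the algebraic connectivity and $d_{\max}$ the maximal degree.
They also proposed to use the resulting Lyapunov functions to compute attraction regions.
Monotonicity arguments~\cite{Dor12,Ojo22} give convergence and uniqueness for all $\gamma$ below the \emph{critical angle}
\begin{align}
 \gs &= \pi/2-\varphi\, .
\end{align}
Much less is known beyond it.
The closest work is that of Balestra \emph{et al.}~\cite{Bal19}, who constructed the lossy power flow solutions of a tree edge by edge and observed that more than one can be stable.

In this paper we show that cohesive dynamics goes from trivial to arbitrary as $\gamma$ crosses $\gs$.
Let $\varphi\in(0,\pi/2)$ and $\gamma>\gs$.
Our first result (Theorem~\ref{thm:count}) places the largest possible number of exponentially stable $\gamma$-cohesive synchronous states of a weighted tree with $n\geq3$ vertices between $2^{n-3}$ and $2^{n-2}$.
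A tree has only one winding cell, so winding vectors distinguish none of these states.

Our main result (Theorem~\ref{thm:univ}) is that a single $\gamma$-cohesive winding cell can hold an approximation of any smooth flow on a closed manifold, slowed down by a constant factor, on a locally attracting invariant manifold.
Neither the graph nor its weights need to be designed for this.
The graph only has to look like a deep branching tree around one vertex, and the flow is selected by the natural frequencies alone.
The required depth depends on the flow and the accuracy, but not on $\varphi$, $\gamma$, or the weights.

Chaos has been found in phase oscillators with slipping phases on short chains~\cite{Sie11}, with several distinct phase lags~\cite{Bic18}, and with specially chosen coupling functions~\cite{Kar24}, as well as in diffusively coupled units of higher dimension~\cite{Nij23}.
Here the coupling is one fixed sinusoid, the graph may be acyclic, and no phase ever slips.
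The strategy of realizing arbitrary vector fields on invariant manifolds goes back to Smale~\cite{Sma76} for competitive systems and to Pol\'a\v{c}ik~\cite{Pol95} for parabolic equations.
The specific obstacle in a tree is that its parts communicate through single scalar channels, with no common phase reference.
We overcome it by using edges at the critical angle as squaring devices, and the collective frequency as a feedback signal that reaches every vertex.

Sections~\ref{sec:model} and~\ref{sec:inv} recall the model and the invariant manifold theory that we need.
Multistability is treated in Sec.~\ref{sec:count} and universality in Sec.~\ref{sec:univ}.

\section{The model and its phase-cohesive cells}\label{sec:model}
Throughout, $\Graph$ is a finite, connected, undirected graph with $n$ vertices.
Its edges have weights $a_{ij}=a_{ji}>0$, and $a_{ij}=0$ for nonadjacent pairs.
We write $\bm 1$ for a vector of ones.

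\subsection{\bf The Kuramoto-Sakaguchi model}
Given natural frequencies $\bm\omega\in\R^n$ and a frustration $\varphi\in(0,\pi/2)$, the phases obey
\begin{align}\label{eq:ks}
 \dot x_i &= \omega_i-\sum_{j=1}^n a_{ij}\left[\sin(x_i-x_j-\varphi)+\sin\varphi\right].
\end{align}
We identify states that differ by a common shift or by a vector of $2\pi\mathbb{Z}^n$.
This gives the \emph{reduced model} on an $(n-1)$-torus.
Its equilibria are the \emph{synchronous states}, and one of them is \emph{exponentially stable} if the Jacobian of the reduced model is Hurwitz there.

\subsection{\bf Cohesive winding cells}
We follow the terminology of Refs.~\cite{Jaf22,Del23}.
Represent the phase difference along each edge in $[-\pi,\pi)$.
A state is \emph{$\gamma$-cohesive} if all these differences have modulus at most $\gamma$.
Their sum around a cycle, divided by $2\pi$, is an integer, and these integers over a cycle basis form the \emph{winding vector}.
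The \emph{$\gamma$-cohesive winding cell} $\Gamma(\bm u,\gamma)$ is the set of $\gamma$-cohesive states with winding vector $\bm u$.
On a tree, $\Gamma(\bm 0,\gamma)$ denotes the whole $\gamma$-cohesive set.

The following statement is a standard consequence of monotonicity (compare Refs.~\cite{Dor12,Ojo22}).
A proof is recalled in Appendix~\ref{app:below}.

\begin{proposition}[Below the critical angle]\label{prop:below}
Let $\gamma<\gs$.
Each cell $\Gamma(\bm u,\gamma)$ contains at most one synchronous state.
Every trajectory that stays in the cell for all $t\geq0$ converges exponentially to such a state.
\end{proposition}

\subsection{\bf Branching graphs}
We call $\Graph$ \emph{$R$-branching} if it has a vertex $o$ such that the vertices at distance at most $R$ from $o$ induce a tree, and this tree contains a complete binary tree of depth $R$ rooted at $o$.
Nothing is required of the weights or of the rest of the graph.

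A tree is $R$-branching as soon as it contains a complete binary tree of depth $R$.
So is every graph with minimal degree at least three and girth larger than $2R+1$.
For fixed $R$, a uniformly random labeled tree is $R$-branching with probability tending to one as $n\to\infty$, because it contains any given finite tree with such probability~\cite{Ald91}.
The same holds for random regular graphs of fixed degree at least three, which are connected and have few short cycles with high probability~\cite{Wor99}.

\section{Invariant manifold theory}\label{sec:inv}
Fix an integer $k\geq1$.
Let $M$ be a closed (compact, boundaryless) invariant $C^{k+1}$ manifold of a $C^{k+1}$ vector field.
We call $M$ \emph{normally attracting}, with tangential rate $\alpha\geq0$ and normal rate $\kappa>(k+1)\alpha$, if the linearized flow is bounded by $Ce^{\alpha|t|}$ on $TM$ for all $t$, and by $Ce^{-\kappa t}$ on the normal (quotient) bundle for $t\geq0$.
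Such a manifold attracts a neighborhood of itself exponentially.
We say that it \emph{carries} a vector field $X$ if a $C^{k+1}$ diffeomorphism maps $X$ to the restriction of the dynamics to $M$.
We use three standard facts.

{\bf Persistence~\cite{Fen71,Hir77}.}
Every vector field that is $C^{k+1}$-close to the given one near $M$ has a normally attracting manifold $C^{k+1}$-close to $M$, with nearly the same rates.
It carries a vector field $C^k$-close to the one on $M$.

{\bf Nesting.}
Let $M$ be normally attracting within a locally invariant submanifold $S$.
Suppose that, along $M$, the linearized flow on the normal bundle of $S$ decays at a rate larger than $(k+1)\alpha$.
Then $M$ is normally attracting in the whole space, because its normal linearization is block triangular.

{\bf Slow manifolds~\cite{Fen79}.}
Consider a system $\bm z'=\eps G(\bm z,\bm\xi,\eps)$, $\bm\xi'=E(\bm z,\bm\xi,\eps)$ that is smooth up to $\eps=0$.
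Suppose that, for $\bm z$ in a closed ball, $E(\bm z,\cdot,0)$ has a zero $\Xi_0(\bm z)$ that depends smoothly on $\bm z$ and at which $\partial_{\bm\xi}E$ is Hurwitz.
Then, for small $\eps$, there is a locally invariant graph $\bm\xi=\Xi(\bm z,\eps)$, with $\Xi$ of class $C^{k+2}$ and $\Xi(\cdot,0)=\Xi_0$.
Its normal directions decay at a positive rate independent of $\eps$.

Below, $O(\eps)$ in a differential equation stands for $\eps$ times a function that is smooth in the scaled variables and in $\eps$, up to $\eps=0$.
Such terms are small, together with their derivatives, on compact sets.

\section{Exponential multistability on trees}\label{sec:count}
Both of our theorems come from an expansion of Eq.~\eqref{eq:ks} at the critical angle.
Let $\bar{\bm x}\in\R^n$ be a reference state in which every edge is either \emph{flat}, $\bar x_v=\bar x_w$, or \emph{critical}, $|\bar x_v-\bar x_w|=\gs$.
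We write $v\to w$ for an edge with $\bar x_v-\bar x_w=\gs$, and call $v$ its \emph{follower} and $w$ its \emph{leader}.
On a tree, every orientation of the edges arises in this way.

\begin{lemma}[Normal form at the critical angle]\label{lem:nf}
Let $\sigma=\sin2\varphi$, set $\bm x=\bar{\bm x}+2\sigma\bm y$, and let a prime denote the derivative with respect to $\sigma t$.
Then Eq.~\eqref{eq:ks} reads
\begin{align}\label{eq:nf}
 y_v' &= \nu_v-\sum_{v\to w}a_{vw}\,p(y_v-y_w)-\sum_{w\to v}a_{vw}\,q(y_w-y_v)\notag\\
 &\quad+\sum_{vw\ {\rm flat}}a_{vw}\,h(y_w-y_v)\, ,
\end{align}
where the sums run over $w$, and $p,q,h$ are analytic with
\begin{gather*}
 p(s)=s+O(s^2)\, ,\qquad q(s)=s^2+O(s^4)\, ,\\
 h(s)=\sigma^{-1}\cos(\varphi)\,s+O(s^2)\, .
\end{gather*}
Every $\bm\nu\in\R^n$ is obtained for a suitable $\bm\omega$.
\end{lemma}

\begin{proof}
Let $v\to w$ and $s=y_v-y_w$.
Up to constants, this edge contributes $-a_{vw}\cos(2\varphi-2\sigma s)$ to $\dot x_v$ and $a_{vw}\cos(2\sigma s)$ to $\dot x_w$.
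Since $\dot{\bm x}=2\sigma^2\bm y'$, Eq.~\eqref{eq:nf} holds with
\begin{align*}
 2\sigma^2p(s)&=\cos(2\varphi-2\sigma s)-\cos2\varphi\, ,\\
 2\sigma^2q(s)&=1-\cos(2\sigma s)\, ,\\
 2\sigma^2h(s)&=\sin(2\sigma s+\varphi)-\sin\varphi\, ,
\end{align*}
and with $2\sigma^2\nu_v-\omega_v$ independent of $\bm\omega$.
\end{proof}

A critical edge thus pulls linearly on its follower and passes the square of this pull to its leader.
Repeated squaring along a path produces a Chebyshev polynomial, which gives our first theorem.

\begin{theorem}[Stable states of trees]\label{thm:count}
Let $\varphi\in(0,\pi/2)$ and $n\geq3$.
\begin{enumerate}
\item For every $\gamma>\gs$, there are natural frequencies and a weight $a$ such that the path on $n$ vertices, with weight $a$ on its last edge and unit weights elsewhere, has at least $2^{n-3}$ exponentially stable $\gamma$-cohesive synchronous states.
\item For all weights and natural frequencies, a tree on $n$ vertices has at most $2^{n-2}$ exponentially stable synchronous states, cohesive or not.
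\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $K=n-2$ and orient the path as
\begin{align*}
 0\leftarrow1\leftarrow\cdots\leftarrow K\to K+1\, .
\end{align*}
For small $\eps>0$ and $0\leq j\leq K$, set $\eps_j=\eps^{2^{K-j}}$, so that $\eps_K=\eps$ and $\eps_{j-1}=\eps_j^2$.
Choose $a=1/\eps_0$, $\nu_j=2\eps_j$ for $j<K$, and $\nu_K=\nu_{K+1}=0$.
Write $y_j-y_{j-1}=\eps_jr_j$ for $1\leq j\leq K$, and $y_K-y_{K+1}=\eps\rho/a$.
With $g(r)=2-r^2$, Lemma~\ref{lem:nf} gives
\begin{align*}
 y_0'&=\eps_0\,[g(r_1)+O(\eps)]\, ,\\
 y_j'&=\eps_j\,[g(r_{j+1})-r_j+O(\eps)]\, ,\qquad 1\leq j<K\, ,\\
 y_K'&=\eps\,[-r_K-\rho+O(\eps)]\, ,\\
 y_{K+1}'&=\eps_0\,O(\eps)\, .
\end{align*}
We replace the coordinate $r_K$ by $z=(y_{K+1}-y_0)/\eps=r_K+O(\eps)$.
With $\mu=\eps_0/\eps\leq\eps$, and with $r_K$ now standing for $z$, the reduced model is
\begin{align}\label{eq:path}
 r_j'&=[g(r_{j+1})-r_j+O(\eps)]\, ,\qquad 1\leq j<K\, ,\notag\\
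 \rho'&=a\,[-z-\rho+O(\eps)]\, ,\\
 z'&=\mu\,[-g(r_1)+O(\eps)]\, .\notag
\end{align}

At $\eps=0$, the brackets vanish exactly when $\rho=-z$, $r_j=g^{\circ(K-j)}(z)$, and $g^{\circ K}(z)=0$, where $g^{\circ K}$ is the $K$-th iterate of $g$.
Since $g^{\circ K}(-2\cos\theta)=-2\cos(2^K\theta)$, this polynomial has $2^K$ simple real zeros, and its derivative is positive at $2^{K-1}$ of them.
By the implicit function theorem, these $2^{K-1}=2^{n-3}$ points continue to distinct equilibria for small $\eps>0$.
Their edge differences have modulus $\gs+O(\eps)$, so they are $\gamma$-cohesive.

Suppose that, along a sequence $\eps\to0$, the Jacobian at one of them has an eigenvalue $\zeta$ with ${\rm Re}\,\zeta\geq0$.
Let $(\xi_1,\dots,\xi_K,\xi_\rho)$ be a unit eigenvector, $\xi_K$ being its $z$-component.
The first two lines of Eq.~\eqref{eq:path} give
\begin{align*}
 (1+\zeta)\xi_j&=g'(r_{j+1})\xi_{j+1}+O(\eps)\, ,\\
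 (1+\zeta/a)\xi_\rho&=-\xi_K+O(\eps)\, .
\end{align*}
Both factors on the left have modulus at least one, so $|\xi_K|$ is bounded away from zero.
The last line gives $\zeta\xi_K=\mu[-g'(r_1)\xi_1+O(\eps)]$, and therefore $\zeta\to0$.
Substituting for $\xi_1$, we obtain $\zeta/\mu\to-(g^{\circ K})'(z)<0$, a contradiction.

2) On a tree, the $n-1$ edge differences $\theta_e$ are coordinates on the reduced torus, and varying $\bm\omega$ adds an arbitrary constant to the reduced vector field.
Any finite set of exponentially stable equilibria persists under small changes of $\bm\omega$.
By Sard's theorem, we may therefore assume that all equilibria are nondegenerate.
They are then nonsingular solutions of $n-1$ linear and $n-1$ quadratic equations in the unknowns $(\cos\theta_e,\sin\theta_e)$.
By B\'ezout's theorem, there are at most $2^{n-1}$ of them, as in the case without frustration~\cite{Che18}.
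By the Poincar\'e-Hopf theorem, their indices $\pm1$ sum to zero.
The stable ones all have the same index, so they make up at most one half.
\end{proof}

\section{Universality of the phase-cohesive dynamics}\label{sec:univ}
We now turn to arbitrary flows.
The intermediate object is a bank of linear filters driven by one scalar feedback,
\begin{align}\label{eq:lure}
 \dot{\bm Z}&=-\Lambda\bm Z+P(\bm Z)\bm 1\, , & \Lambda&={\rm diag}(\lambda_1,\dots,\lambda_d)\, .
\end{align}
The feedback will be a nested sum of squares.
Define sets of polynomials in $\bm Z\in\R^d$ by
\begin{align*}
 \F_0&=\{b+cZ_i\colon b,c\in\R,\ 1\leq i\leq d\}\, ,\\
 \F_{j+1}&=\{b-f^2-g^2\colon b\in\R,\ f,g\in\F_j\}\, .
\end{align*}
By induction, each $\F_j$ is stable under adding constants and under multiplying by nonnegative numbers.
Squaring units are well known to generate all polynomials (see, e.g., Ref.~\cite{Liv14}).
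The next lemma shows that the sign constraint does no harm.

\begin{lemma}[Nested squares]\label{lem:sq}
Every polynomial is a coefficientwise limit of elements of $\F_D$, for some $D\geq1$.
\end{lemma}

\begin{proof}
Let $\overline{\F}_j$ be the closure of $\F_j$ among polynomials of degree at most $2^j$.
For $f,g\in\overline{\F}_j$, $c_1,c_2\in\R$, and $\delta>0$, the set $\overline{\F}_{j+1}$ contains $-f^2$ as well as
\begin{align*}
 &\frac{c_1^2+c_2^2}{4\delta^2}-\Big(\delta f-\frac{c_1}{2\delta}\Big)^2-\Big(\delta g-\frac{c_2}{2\delta}\Big)^2\\
 &\qquad=c_1f+c_2g-\delta^2(f^2+g^2)\, .
\end{align*}
Letting $\delta\to0$, it contains $c_1f+c_2g$.
Hence the sets $\overline{\F}_j$ increase, and their union is a vector space closed under squaring.
By polarization it is an algebra, and it contains the constants and the coordinates.
\end{proof}

\begin{lemma}[Scalar feedback suffices]\label{lem:lure}
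Let $X$ be a smooth vector field on a closed manifold $M$, and let $\eta>0$.
There are $d$, $\Lambda$, $D\geq1$, and a polynomial $P\in\F_D$ depending on all $d$ variables, such that Eq.~\eqref{eq:lure} has a normally attracting manifold that carries a vector field $\eta$-close to $X$ in $C^k$.
Moreover, its tangential rate satisfies $(k+1)\alpha<\min_i\lambda_i$.
\end{lemma}

\begin{proof}
Let $d=2\dim M+1$.
Takens' theorem~\cite[Theorem 3]{Tak81} states that, for a generic pair of a smooth vector field $X_1$ and a smooth function $U$ on $M$, the map $\iota=(U,X_1U,\dots,X_1^{d-1}U)$ embeds $M$ in $\R^d$.
Take such a pair with $X_1$ within $\eta/2$ of $X$.
Let $\alpha$ bound the exponential growth of the linearized flow of $X_1$ in both time directions.
Fix $\kappa>(k+1)\alpha$ and distinct numbers $\lambda_i>\kappa$.

Along the flow of $X_1$, the vector $\iota$ obeys a chain of $d$ integrators with input $X_1^dU$.
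The pair $(-\Lambda,\bm 1)$ is controllable because the $\lambda_i$ are distinct, so it is equivalent to this chain under a linear change of coordinates and a linear feedback.
We can thus regard $M$ as a submanifold of $\R^d$ on which $X_1=-\Lambda\bm Z+F_0(\bm Z)\bm 1$, for a smooth function $F_0\colon\R^d\to\R$.

In Appendix~\ref{app:gram}, we construct a smooth function $F_1$, vanishing on $M$, such that $M$ has normal rate $\kappa$ for the feedback $F_0+F_1$.
Approximate $F_0+F_1$, in $C^{k+1}$ on a ball containing $M$ in its interior, by a polynomial that depends on all variables.
Then approximate this polynomial by some $P\in\F_D$, using Lemma~\ref{lem:sq}.
Persistence concludes the proof.
\end{proof}

It remains to find Eq.~\eqref{eq:lure} inside a given network.
A binary tree of critical edges will evaluate $P$ and set the velocity of its root to this value.
Each filter will be a long path, which is stretched whenever its far end lags behind the root.

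\begin{theorem}[Universality]\label{thm:univ}
Let $X$ be a smooth vector field on a closed manifold $M$, and let $k\geq1$ and $\eta>0$.
There is an integer $R$ with the following property.
For every $\varphi\in(0,\pi/2)$, every $\gamma>\pi/2-\varphi$, and every $R$-branching weighted graph $\Graph$, there are $\tau>0$ and a nonempty open set of natural frequencies for which the reduced model has a normally attracting invariant manifold contained in $\Gamma(\bm 0,\gamma)$.
This manifold carries $\tau\tilde X$, where $\tilde X$ is a vector field on $M$ with $\|\tilde X-X\|_{C^k}<\eta$.
\end{theorem}

\begin{proof}
Take $\Lambda$, $D$, and $P$ from Lemma~\ref{lem:lure} with accuracy $\eta/2$, and set
\begin{align*}
 L&=3\cdot2^D-2\, , & H&=D+L+2\, , & R&=H+2L\, .
\end{align*}
Now fix $\varphi$, $\gamma$, and $\Graph$.

{\bf Step 1: the reference state.}
View the ball of radius $R$ as a tree rooted at $o$.
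The vertices of its binary subtree that have depth at most $D$ are the \emph{gates}, and the gates of depth $D$ are the \emph{inputs}.
Below each input $\ell$, select a descending path $\ell_0,\dots,\ell_L$, where $\ell_0$ is a child of $\ell$.
The gates and these paths form the \emph{core}.

Assign a \emph{level} to each vertex of the ball.
The root has level $0$, and the level increases by one from parent to child, except from $\ell_{j-1}$ to $\ell_j$, where it decreases by one.
Core vertices have level at most $D+1$, and vertices of depth $R$ have level at least $R-2L=H$.
The other vertices of level less than $H$ form the \emph{buffer}, and all remaining vertices of $\Graph$ form the \emph{plateau}.

Let $\bar x_v$ be $\gs$ times the level of $v$ in the core and the buffer, and let $\bar x_v=\gs H$ on the plateau.
Edges within the plateau are flat.
All other edges are critical, and they form a subtree of the ball.
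They point from child to parent, except along the selected paths, where we have
\begin{align*}
 \ell\xleftarrow{\ e_0\ }\ell_0\xrightarrow{\ e_1\ }\ell_1\xrightarrow{\ e_2\ }\cdots\xrightarrow{\ e_L\ }\ell_L\, .
\end{align*}
We write $a_j$ for the weight of $e_j$, leaving the dependence on $\ell$ implicit.
For a vertex $v$ outside these paths, $a_v$ is the weight of the edge to its leader, and $a_v=0$ if it has none.

{\bf Step 2: the parameters.}
Set $P_o=P$.
The sets $\F_j$ are stable under positive scaling, so we can work down from the root and write
\begin{align}\label{eq:formula}
 P_v&=b_v-\sum_{w}P_w^2/a_w\, , & P_\ell&=b_\ell+c_\ell Z_{i(\ell)}\, .
\end{align}
The first identity holds at each gate $v$ of depth less than $D$, with the sum over its two child gates, and the second holds at each input.
Every index $i$ occurs as some $i(\ell)$, since $P$ depends on all variables.
With $\chi_\ell=a_0a_1/(a_0+a_1)$, we give the edge $e_j$ the \emph{bias} $\beta_j$, where
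\begin{align*}
 \beta_0&=-c_\ell/\chi_\ell\, , & \beta_1=\dots=\beta_{L-1}&=1\, , & \beta_L&=\lambda_{i(\ell)}/\chi_\ell\, .
\end{align*}
All other critical edges $e$ have bias $\beta_e=0$.

Next, we give each vertex an exponent $m_v\in[2,L+2]$:
\begin{align*}
 m_v&=\begin{cases}
 3\cdot2^{D-j} & \text{if $v$ is a gate of depth $j$,}\\
 j+2 & \text{if $v=\ell_j$,}\\
 \max(2,m_w-1) & \text{in the buffer, if $v\to w$,}\\
 2 & \text{on the plateau.}
 \end{cases}
\end{align*}
Thus $m_o=m_{\ell_L}=L+2$.
On every critical edge $v\to w$ we have $m_w\geq m_v$, with strict inequality inside the core.
Moreover,
\begin{align}\label{eq:negl}
 2m_v\geq m_w+1\quad\text{if $v\to w$ and $v$ is not in the core.}
\end{align}
This is clear for $v$ in the buffer.
If $v$ is on the plateau, then $w$ has level $H-1$, so it lies at least $L$ steps below the core and $m_w=2$.

For small $\eps>0$, define $\bm y^0$ by $y^0_o=0$, by $y^0_v-y^0_w=-\eps\beta_e/2$ on each critical edge $e=(v\to w)$, and by $y^0_v=0$ at the vertices that meet no critical edge.
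We choose $\bm\nu$, and hence $\bm\omega$, so that at $\bm y=\bm y^0$ the right-hand side of Eq.~\eqref{eq:nf} equals $\eps^{m_v}b_v$ at the gates and vanishes at all other vertices.

{\bf Step 3: the scaled equations.}
Introduce a variable $r_e$ for each critical edge $e=(v\to w)$ with $v$ in the core or the buffer, and a variable $Y_v$ for each plateau vertex, by
\begin{align*}
 y_v-y_w&=-\eps\beta_e/2+\eps^{m_v}r_e/a_e\, ,\\
 y_v-y_o&=y_v^0+\eps^2Y_v\, ,
\end{align*}
respectively.
These are affine coordinates for the reduced model.
We write $\rho_j$ for $r_{e_j}$, and $r_v$ for $r_e$ on the other edges.

Relative to its value at $\bm y^0$, such an edge contributes $-\eps^{m_v}[r_e+O(\eps)]$ to $y_v'$, by Lemma~\ref{lem:nf}.
Its contribution to $y_w'$ is
\begin{align*}
 &\eps^{m_v+1}[\beta_er_e+O(\eps)] && \text{on the selected paths,}\\
 &-\eps^{2m_v}[r_e^2/a_e+O(\eps)] && \text{elsewhere.}
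\end{align*}
A critical edge whose follower $v$ is on the plateau has $y_v-y_w$ divisible by $\eps^2$, so its contribution to $y_w'$ is also divisible by $\eps^{2m_v}$.
By Eq.~\eqref{eq:negl}, followers outside the core therefore affect their leaders only at higher order.

Consequently, each $V_v=\eps^{-m_v}y_v'$ is smooth up to $\eps=0$.
Up to $O(\eps)$, we have
\begin{align}\label{eq:vel}
 V_o&=b_o-\textstyle\sum_wr_w^2/a_w\, ,\notag\\
 V_v&=b_v-\textstyle\sum_wr_w^2/a_w-r_v && \text{(intermediate gates),}\notag\\
 V_\ell&=b_\ell+\beta_0\rho_0-r_\ell && \text{(inputs),}\notag\\
 V_{\ell_0}&=-\rho_0-\rho_1\, ,\\
 V_{\ell_j}&=\rho_j-\rho_{j+1} && (1\leq j<L),\notag\\
 V_{\ell_L}&=\beta_L\rho_L\, ,\notag\\
 V_v&=-r_v && \text{(buffer),}\notag
\end{align}
with sums as in Eq.~\eqref{eq:formula}.
On the plateau, up to $O(\eps)$ and a linear function of the variables $r_e$,
\begin{align}\label{eq:plateau}
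 V_v&=-a_vY_v+\frac{\cos\varphi}{\sigma}\sum_{vw\ {\rm flat}}a_{vw}(Y_w-Y_v)\, .
\end{align}
The equations of motion are
\begin{align*}
 r_e'&=a_e(V_v-\eps^{m_w-m_v}V_w)\, , & Y_v'&=V_v-\eps^LV_o\, .
\end{align*}

{\bf Step 4: slow and fast variables.}
For each input $\ell$, we replace the coordinate $\rho_0$ by the stretch
\begin{align*}
 z_\ell&=\eps^{-2}\big(y_o-y_{\ell_L}+y^0_{\ell_L}\big)=\rho_1/a_1-\rho_0/a_0+O(\eps)\, .
\end{align*}
This is a linear change of coordinates that remains invertible at $\eps=0$.
The new variables are slow, since
\begin{align}\label{eq:slow}
 z_\ell'&=\eps^L(V_o-V_{\ell_L})\, .
\end{align}
At $\eps=0$, the remaining core variables obey
\begin{align*}
 \rho_1'&=a_0a_1z_\ell-(a_0+a_1)\rho_1\, ,\\
 \rho_j'&=a_j(\rho_{j-1}-\rho_j) && (2\leq j\leq L),\\
 r_v'&=a_vV_v && \text{(gates other than $o$).}
\end{align*}

Order the fast variables as follows: first $\rho_1,\dots,\rho_L$ for each input, then the gates from the inputs upward, then the buffer from the core outward, and finally the plateau as one block.
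At $\eps=0$ and for fixed $\bm z$, the equation of each block consists of a constant matrix acting on that block, plus a polynomial in $\bm z$ and the earlier blocks.
For the scalar blocks, this matrix is a negative number.
For the plateau, it is the symmetric matrix of Eq.~\eqref{eq:plateau}.
It is negative definite because $\Graph$ is connected, so that each component of the plateau contains a vertex with $a_v>0$.

The fast system thus has a unique equilibrium, which is polynomial in $\bm z$ and has a Hurwitz Jacobian.
At this equilibrium,
\begin{align*}
 \rho_1=\dots=\rho_L=-\rho_0=\chi_\ell z_\ell\, ,\qquad r_\ell=b_\ell+c_\ell z_\ell\, .
\end{align*}
Comparing Eqs.~\eqref{eq:formula} and~\eqref{eq:vel}, we find $V_{\ell_L}=\lambda_{i(\ell)}z_\ell$ and $V_o=\hat P(\bm z)$, where $\hat P$ is given by the recursion~\eqref{eq:formula} with $z_\ell$ in place of $Z_{i(\ell)}$.

{\bf Step 5: reduction.}
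Over any fixed ball of values of $\bm z$, there is a slow manifold for small $\eps$.
By Eq.~\eqref{eq:slow}, the dynamics on it is
\begin{align}\label{eq:red}
 z_\ell'&=\eps^L\big[-\lambda_{i(\ell)}z_\ell+\hat P(\bm z)+o(1)\big]\, ,
\end{align}
with an error that tends to zero in $C^{k+1}$.

Consider the limit of the bracket.
It leaves invariant the subspace $\{z_\ell=Z_{i(\ell)}\text{ for all }\ell\}\cong\R^d$, and it restricts there to Eq.~\eqref{eq:lure}.
The quotient by this subspace is described by the differences $z_\ell-z_{\ell'}$ with $i(\ell)=i(\ell')=i$, which decay at the rates $\lambda_i>(k+1)\alpha$.
By nesting, the manifold of Lemma~\ref{lem:lure} is normally attracting for the limit field.
We take the ball large enough to contain it in its interior.

By persistence, for small $\eps$, Eq.~\eqref{eq:red} has a normally attracting manifold that carries $\eps^L\tilde X$, with $\|\tilde X-X\|_{C^k}<\eta$.
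Its tangential rate is at most of order $\eps^L$, while the slow manifold attracts at a rate independent of $\eps$.
By nesting again, it is normally attracting for the reduced model.
In the original time, it carries $\tau\tilde X$ with $\tau=\sigma\eps^L$.

On this manifold, $\bm x$ equals $\bar{\bm x}+O(\eps)$ up to a common shift.
For small $\eps$, the real differences $x_v-x_w$ along the edges have modulus less than $\min(\gamma,\pi)$, so the manifold lies in the interior of $\Gamma(\bm 0,\gamma)$.
Fix such an $\eps$.
A last application of persistence extends all conclusions to a neighborhood of $\bm\omega$.
\end{proof}

Every $C^1$-robust phenomenon of smooth flows on closed manifolds is therefore found among phase-cohesive oscillators.
We record one instance.

\begin{corollary}[Cohesive chaos]\label{cor:chaos}
There is an absolute constant $R_0$ such that, for every $\varphi\in(0,\pi/2)$, every $\gamma>\pi/2-\varphi$, and every $R_0$-branching weighted graph, the reduced model has a hyperbolic attractor of positive topological entropy inside $\Gamma(\bm 0,\gamma)$, for a nonempty open set of natural frequencies.
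\end{corollary}

\begin{proof}
Let $X$ be the suspension of a diffeomorphism of the sphere with a Plykin attractor.
This hyperbolic attractor persists, with positive entropy, under $C^1$-small perturbations~\cite[Chaps.~17 and~18]{Kat95}.
Apply Theorem~\ref{thm:univ} with $k=1$ and $\eta$ small.
The normal directions only enlarge the stable bundle.
\end{proof}

\section{Conclusion}
On deep branching graphs, and in particular on almost all large trees, the angle $\pi/2-\varphi$ separates two extremes.
Below it, a cohesive trajectory can only converge, and its winding vector determines the limit.
Above it, a single cohesive cell can contain robust chaos.
In that case no function decreases strictly along all nonsynchronous cohesive trajectories, because the attractor contains periodic orbits.
Semicontraction and Lyapunov arguments that are to hold for all natural frequencies must therefore stop at the critical angle on these graphs, even though they would extend to $\pi/2$ without frustration.

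Our results describe what is possible rather than what is typical.
The attractors are local, the open sets of frequencies that we construct are very small, and we have not optimized the depth $R$.
We leave open whether paths and square lattices are also universal, and where between $2^{n-3}$ and $2^{n-2}$ the maximal number of stable states of a tree lies.

\appendix

\subsection{Proof of Proposition~\ref{prop:below}}\label{app:below}
Let $\bm x(t)$ and $\tilde{\bm x}(t)$ be trajectories in $\R^n$ that stay in $\Gamma(\bm u,\gamma)$.
On each edge, the multiple of $2\pi$ that brings the phase difference into $[-\gamma,\gamma]$ is constant in time.
The winding vectors agree, so after adding a vector of $2\pi\mathbb{Z}^n$ to $\tilde{\bm x}$, these multiples are the same for both trajectories.
By the mean value theorem, $\bm\xi=\bm x-\tilde{\bm x}$ then satisfies
\begin{align*}
 \dot\xi_i&=\sum_j\tilde a_{ij}(t)(\xi_j-\xi_i)\, , & a_{ij}\cos(\gamma+\varphi)&\leq\tilde a_{ij}\leq a_{ij}\, .
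\end{align*}
An equation of the same form holds for $\bm\xi=\dot{\bm x}$.

The transition matrices over unit time intervals are stochastic.
They are bounded below entrywise by $e^{-d_{\max}}\exp[\cos(\gamma+\varphi)A]$, where $A=(a_{ij})$ and $d_{\max}$ is the largest row sum of $A$.
This matrix is positive because $\gamma<\gs$ and $\Graph$ is connected, so $\max_i\xi_i-\min_i\xi_i$ decays exponentially.
For $\bm\xi=\dot{\bm x}$, this gives exponential convergence to a synchronous state.
For two synchronous states, the same quantity is constant in time, so it vanishes and the states coincide.

\subsection{Transverse stabilization by scalar feedback}\label{app:gram}
We construct the function $F_1$ used in Lemma~\ref{lem:lure}, by applying the weighted Gramian method for time-varying linear systems~\cite{Che79} on the normal bundle of $M$.

For $\bm Z\in M$, let $\bm Z_t$ be its orbit and $N_{\bm Z}=\R^d/T_{\bm Z}M$.
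Let $\Phi_t\colon N_{\bm Z}\to N_{\bm Z_t}$ be the linearized flow of $-\Lambda\bm Z+F_0\bm 1$, and let $\bm v_t\in N_{\bm Z}$ be the preimage under $\Phi_t$ of the class of $\bm 1$.
Define
\begin{align*}
 W(\bm Z)&=\int_0^1e^{-2\kappa s}\,\bm v_s\bm v_s^\top\,ds\, ,
\end{align*}
which depends smoothly on $\bm Z$.
The system $\dot{\bm\xi}=-\Lambda\bm\xi+[dF_0(\bm Z_t)\bm\xi+c(t)]\bm 1$, with control $c$, differs from the controllable pair $(-\Lambda,\bm 1)$ only by a feedback.
It is therefore controllable on $[0,1]$, and so is its quotient on the normal bundle.
Hence $W$ is positive definite.

Using a tubular neighborhood, choose a smooth $F_1$ that vanishes on $M$ and whose differential at $\bm Z\in M$ is the linear form $-\bm v_0^\top W(\bm Z)^{-1}$ on $N_{\bm Z}$.
Along an orbit, identify the fibers by means of $\Phi_t$.
The normal linearization for the feedback $F_0+F_1$ then reads $\dot{\bm\xi}=-\bm v_t\bm v_t^\top W_t^{-1}\bm\xi$, where
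\begin{align*}
 W_t&=\int_t^{t+1}e^{-2\kappa(s-t)}\bm v_s\bm v_s^\top ds
\end{align*}
represents $W(\bm Z_t)$.
Differentiation gives $\dot W_t\succeq2\kappa W_t-\bm v_t\bm v_t^\top$.
With $\bm\psi=W_t^{-1}\bm\xi$, it follows that
\begin{align*}
 \frac{d}{dt}\,\bm\xi^\top W_t^{-1}\bm\xi&=-2(\bm v_t^\top\bm\psi)^2-\bm\psi^\top\dot W_t\bm\psi\\
 &\leq-2\kappa\,\bm\xi^\top W_t^{-1}\bm\xi\, .
\end{align*}
Since $W^{-1}$ is a continuous metric on the normal bundle of the compact manifold $M$, the normal linearized flow is bounded by $Ce^{-\kappa t}$, as required.

\end{document}
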